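# Statistical and Computational Limits of Learning Fourier Subsampling Patterns for Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldassarre *et al.* proposed using $m$ training signals to choose which $n$ transform coefficients of a signal $x\in\mathbb C^p$ to measure. For a linear decoder they gave an efficient rule with excess error $O(\sqrt{n\log(p/n)/m})$, and they left non-linear decoders open. We establish limits on such an extension for noiseless Fourier measurements and basis pursuit (BP) in the canonical basis. First, for the squared error clipped at one, this rate is optimal among all selection rules, even on exactly sparse signals, whenever $3$ divides $n$ and $3p/n\ge64$ is a power of two. Second, suppose that some $n$ frequencies let BP recover almost every signal to within a fixed $\eta\le1/10$, and allow the learner $\alpha n$ frequencies and any decoder. For $p$ a power of two, $n\ge2$ and $1\le\alpha\le c_\eta\log(p/n)$, the minimax probability of an error above $1/2$ has order $\min\{1,\,n\log(p/n)/(m\log2\alpha)\}$. Third, under the same promise but for general $p$, no polynomial-time learner with constant $\alpha$ guarantees a positive constant success probability, unless $\mathrm{NP}=\mathrm{RP}$.

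## I. Introduction

In applications such as magnetic resonance imaging, a signal $x\in\mathbb C^p$ is observed through measurements
$$b=P_\Omega\Psi x,$$
where $\Psi$ is the unitary discrete Fourier transform and $P_\Omega$ keeps the entries indexed by $\Omega\subseteq\mathbb Z_p$. The designer controls $\Omega$, and it is now common to learn it from fully sampled examples.

Baldassarre *et al.* [1] analyzed this approach for the decoder that fills the missing coefficients with zeros. They showed that sorting finds the best index set for the training data, and that $O(n\log(p/n))$ training signals make it nearly optimal for new signals. They also pointed out that this decoder is unsuitable for Fourier measurements of signals that are sparse in the canonical basis, and proposed an extension to non-linear decoders.

We ask how good such an extension can be in exactly that example. The statistical guarantee comes from a union bound over all index sets, so one might hope to improve it by exploiting the Fourier structure, by taking a few more measurements, or by learning the decoder too. We show that, in the worst case, these options save only a constant factor. We also show that sorting has no efficient counterpart, unless $\mathrm{NP}=\mathrm{RP}$.

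### A. Problem Statement

The training signals $x_1,\dots,x_m$, with $m\ge1$, and the test signal $x$ are independent unit vectors from an unknown distribution $\mathbb P$. Learners may be randomized, and logarithms are natural. We write $\mathcal A=\{\Omega:|\Omega|\le n\}$, so that $\log|\mathcal A|\le n\log(ep/n)$. A *BP solution* is a minimizer of $\|z\|_1$ over $z\in\mathbb C^p$ subject to $P_\Omega\Psi z=b$.

**Excess Error:** Let $\hat x_\Omega$ be the BP solution of least $\ell_2$-norm, and let $\ell(\Omega,x)=\min\{1,\|\hat x_\Omega-x\|_2^2\}$. The excess error of a learned set $\hat\Omega\in\mathcal A$ is
$$\Delta=\mathbb E_x\,\ell(\hat\Omega,x)-\min_{\Omega\in\mathcal A}\mathbb E_x\,\ell(\Omega,x).$$
The proof of [1, Thm. 3] applies to any loss in $[0,1]$; see [3, Prop. 1]. It shows that empirical risk minimization achieves
$$\mathbb E\Delta=O\Big(\sqrt{n\log(ep/n)/m}\Big).\tag{1}$$

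**Extra Measurements and Arbitrary Decoders:** We call $\Omega$ *$\eta$-accurate* for $x$ if every BP solution is within $\ell_2$-distance $\eta$ of $x$. Let $\mathcal P(p,n,\eta)$ be the class of distributions for which some $\Omega\in\mathcal A$ is almost surely $\eta$-accurate. An *$\alpha$-learner* knows $p,n,\eta$, and outputs a set $\hat\Omega$ of size at most $\alpha n$ together with an arbitrary map from $P_{\hat\Omega}\Psi x$ to an estimate $\hat x$.

### B. Related Work

**Learned Subsampling:** The bound (1) was given for the linear decoder in [1], [2], and for general decoders by Gözcü *et al.* [3], which is the closest work to ours. Greedy [3], [4] and bilevel [5] methods optimize the index set for non-linear decoders, without approximation guarantees. Gossard *et al.* [6] exhibit many spurious local minimizers when continuous sampling locations are optimized for linear decoders. We know of no earlier lower bound matching (1) for BP, and no earlier inapproximability result for learning its Fourier index set.

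**Sparse Recovery Without Training:** Stable non-adaptive recovery of approximately $s$-sparse vectors needs order $s\log(p/s)$ measurements [7], [8]. For $p$ a power of two, $O(s\log p)$ Fourier measurements suffice, given the noise level and a polynomially bounded signal-to-noise ratio [9]. Training can therefore be expected to save at most a logarithmic factor in our setting, and we quantify how many training signals this saving costs.

**Techniques:** Dirac combs and dual certificates are standard tools [10]. Lemma 3 is an elementary instance of the principle, used in [8], that a noisy measurement carries boundedly many bits. Making the difficult examples rare follows [11]. Our upper bound combines the information-gain analysis of a random consistent hypothesis [12], prediction with lists [13], and minimum-distance selection [14]. The hardness proof follows the scheme of [15] and starts from Label Cover [16], [17].

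### C. Contributions

- We show that (1) is tight for BP, even on exactly sparse signals, when $3$ divides $n$ and $3p/n\ge64$ is a power of two (Theorem 1).
- We determine the trade-off between training signals and measurements on $\mathcal P(p,n,\eta)$, for $p$ a power of two, $n\ge2$, $\eta\le1/10$ and $\alpha\le c_\eta\log(p/n)$. With the best decoder, taking $\alpha$ times more measurements reduces the required training set by a factor of order exactly $\log2\alpha$ (Theorems 2 and 3).
- For general $p$ and constant $\alpha$, we show that no polynomial-time rule guarantees a positive constant success probability on $\mathcal P(p,n,\eta)$ with any decoder, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

### D. Organization of the Paper

Section II develops the common building blocks. Section III contains the statistical results and Section IV the computational one. Section V discusses their scope.

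## II. Signals Supported on One Frequency Class

### A. Decoupling

We write $\tilde y$ for the unitary Fourier transform of a vector $y$ of any length, and $\delta_t$ for a canonical basis vector. Given a factorization $p=Nq$, let $\zeta=e^{2\pi i/q}$, so that $\tilde\delta_t(\omega)=q^{-1/2}\zeta^{-t\omega}$ on $\mathbb Z_q$. For $0\le j<N$, define
$$(E_jy)(s)=N^{-1/2}e^{2\pi ijs/p}\,y(s\bmod q),\qquad \Omega_j=\{\omega\in\mathbb Z_q:j+N\omega\in\Omega\}.$$
The transform of $E_jy\in\mathbb C^p$ equals $\tilde y(\omega)$ at $j+N\omega$, and vanishes outside this residue class. Moreover,
$$\|E_jy\|_2=\|y\|_2,\qquad\|E_jy\|_1=\sqrt N\|y\|_1,\qquad\|E_j^*z\|_1\le\|z\|_1/\sqrt N.\tag{2}$$

**Lemma 1.** *(Decoupling)* For every $\Omega$ and unit vector $y\in\mathbb C^q$, we have $\ell(\Omega,E_jy)=\ell(\Omega_j,y)$, where the right-hand side refers to BP in dimension $q$.

*Proof.* The maps $E_j$ and $E_j^*$ carry feasible points of either problem to feasible points of the other. By (2), the optimal values have ratio $\sqrt N$, and both maps carry solutions to solutions. Neither map increases the $\ell_2$-norm, so $E_j$ carries the least-norm solution to the least-norm solution. ∎

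We will use the usual optimality condition. A feasible $z$ is a BP solution if and only if it has a *certificate*: a vector $v$ with $\tilde v$ supported on $\Omega$, $\|v\|_\infty\le1$, and $v=z/|z|$ on the support of $z$. In that case $\operatorname{Re}\langle z',v\rangle=\|z\|_1$ for every feasible $z'$, so every solution is supported where $|v|=1$.

### B. Spikes With Phase Errors

Fix $0<\eta\le1/10$, and let $\Theta=\{0,1,\dots,\lfloor\eta q/2\pi\rfloor\}$. For $t\in\mathbb Z_q$ and $\theta\in\Theta^{\mathbb Z_q}$, define the unit vector $y_{t,\theta}$ by
$$\tilde y_{t,\theta}(\omega)=q^{-1/2}\zeta^{\theta_\omega-t\omega}.$$
By Parseval's identity,
$$\|y_{t,\theta}-\zeta^a\delta_t\|_2\le\eta\quad\text{for every }a\in\Theta.\tag{3}$$
The next two lemmas show that two suitable frequencies with equal phase errors locate the spike, whereas independent errors force order $\log q$ measurements.

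**Lemma 2.** *(Equal errors)* Suppose that $\Omega$ meets every residue class modulo $N$, that $\Omega_j=\{\omega,\omega'\}$ with $\omega-\omega'$ coprime to $q$, and that $\theta_\omega=\theta_{\omega'}$. Then $\Omega$ is $\eta$-accurate for $E_jy_{t,\theta}$.

*Proof.* The vector $z=\zeta^{\theta_\omega}E_j\delta_t$ is feasible, and it is within $\eta$ of the signal by (3). Let
$$v(s)=\tfrac12\zeta^{\theta_\omega}\big(\zeta^{\omega(s-t)}+\zeta^{\omega'(s-t)}\big).$$
Coprimality gives $|v(s)|<1$ for $s\ne t$. Hence $\sqrt NE_jv$ is a certificate for $z$, and every solution is supported on $t+q\mathbb Z_p$. The transform of such a vector at $\xi$ is $e^{-2\pi it\xi/p}$ times an $N$-periodic function of $\xi$, so it is determined by its values on $\Omega$. Thus $z$ is the only solution. ∎

**Lemma 3.** *(Independent errors)* Let $S\subseteq\mathbb Z_q$ with $|S|\le K$. Let $t$ be uniform on $\mathbb Z_q$, and let $(\theta_\omega)_{\omega\in S}$ be uniform on $\Theta^S$ and independent of $t$. Any estimate $\hat x$ computed from $(\tilde y_{t,\theta}(\omega))_{\omega\in S}$ satisfies
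$$\Pr\big[\|\hat x-E_jy_{t,\theta}\|_2\le\tfrac12\big]\le(2\pi/\eta)^K/q.$$

*Proof.* On this event, (3) gives $\|\hat x-E_j\delta_t\|_2\le0.6<1/\sqrt2$. Rounding $\hat x$ to the nearest of the orthonormal vectors $E_j\delta_s$ then identifies $t$. There are at most $q^{|S|}$ possible observations, and each occurs jointly with a given value of $t$ with probability at most $q^{-1}|\Theta|^{-|S|}$. Summing over the observations and using $|\Theta|\ge\eta q/2\pi$ gives the claim. ∎

## III. Generalization Bounds

### A. Excess Error on Exactly Sparse Signals

The difficulty in proving a lower bound is that the learner may choose any index set, while the error of BP is hard to compute for most sets. We avoid computing it by including a signal that forces a good index set to have a known form.

Let $q\ge64$ be a power of two, and for $t\ne0$ define $w_{t,u}=(\delta_0+\zeta^u\delta_t)/\sqrt2$. Let $S_0=\{-1,0,1\}$, and call $c+dS_0$ a *progression* when $d$ is odd. The forcing signal is $w_\circ=w_{q/2,q/4}$.

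**Lemma 4.** *(Two spikes and three frequencies)*

1. For odd $d$, we have $\ell(c+dS_0,w_{t,u})=\ell(S_0,w_{dt,u-ct})$.
2. If $0<|u|<t\le q/2$, then $\ell(S_0,w_{t,u})=0$.
3. If $|u|<t\le q/32$, then $\ell(S_0,w_{t,u+q/2})\ge1/4$.
4. We have $\ell(S,w_\circ)=0$ for every progression $S$, and $\ell(S,w_\circ)\ge2^{-7}$ for every other $S$ with $|S|\le3$.

*Proof.* For part 1, define $T$ by $(Tz)(ds)=\zeta^{-cs}z(s)$. This map preserves both norms and sends $w_{t,u}$ to $w_{dt,u-ct}$. The claim follows since $\widetilde{Tz}(\omega)=\tilde z(c+d\omega)$.

For part 2, put $\tau=\pi t/q$ and $\phi=\pi u/q$, so that $0<|\phi|<\tau\le\pi/2$. Let $G(\vartheta)=a_0+a_1\cos\vartheta+ia_2\sin\vartheta$, where
$$a_2=\frac{\sin\phi}{\sin\tau},\qquad a_1=\frac{a_2^2\cos\tau}{\cos\phi},\qquad a_0=\cos\phi-a_1\cos\tau.$$
Then $G(\pm\tau)=e^{\pm i\phi}$, and expanding gives
$$|G(\vartheta)|^2=1-(a_2^2-a_1^2)(\cos\vartheta-\cos\tau)^2.$$
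Here $|a_1/a_2|=|\tan\phi|\cot\tau<1$. Thus $v(s)=e^{i\phi}G(2\pi s/q-\tau)$ is a certificate for $w_{t,u}$, with $|v|=1$ only on $\{0,t\}$. A vector supported there is determined by the frequencies $0$ and $1$, so recovery is exact.

For part 3, the measurement at $\omega$ has modulus $|1-\zeta^{u-t\omega}|/\sqrt{2q}$, which gives $\|b\|_2\le(6\pi t/q)/\sqrt{2q}$. The zero-filled estimate is feasible and has $\ell_1$-norm at most $\sqrt q\|b\|_2<1/2$. Every BP solution therefore has $\ell_2$-norm below $1/2$.

For part 4, the statement about progressions follows from parts 1 and 2. Conversely, suppose that $|S|\le3$ and that a BP solution $z$ has $\|z-w_\circ\|_2^2<2^{-7}$. Then $\sqrt2z(0)$ and $\sqrt2z(q/2)$ are within $1/8$ of $1$ and $i$, respectively. A certificate $v$ for $z$ thus satisfies
$$|v(0)|=|v(q/2)|=1,\qquad\big|\operatorname{Re}\big(v(0)\overline{v(q/2)}\big)\big|\le\sin\big(2\arcsin\tfrac18\big)\le\tfrac14.$$

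Write $v(s)=\sum_{\omega\in S}v_\omega\zeta^{\omega s}$. The sums of $v_\omega$ over even and over odd $\omega$ are $(v(0)\pm v(q/2))/2$. Their squared moduli lie in $[3/8,5/8]$ and add to one, and their ratio is purely imaginary. In particular, $S$ meets both parity classes, and it meets one of them in a single element $c$. Hence
$$v(s)=\zeta^{cs}\big(A+Bf(s)\big),$$
where $A,B$ are the two sums, $f(0)=1$, and $f$ has at most two frequencies, all odd.

Since $f(s+q/2)=-f(s)$, the bounds $|v(s)|\le1$ and $|v(s+q/2)|\le1$ give
$$|f(s)|^2+2|A/B|\,|\operatorname{Im}f(s)|\le1.$$
As $|A/B|\ge\sqrt{3/5}>3/4$, we obtain $|\operatorname{Im}f|<1/2$ everywhere.

If $S$ is not a progression, then no two frequencies of $f$, equal or distinct, sum to zero modulo $q$, so $f^2$ has mean zero. The mean of $(\operatorname{Im}f)^2$ is then half the mean of $|f|^2$. The latter is at least $1/2$, because the at most two coefficients of $f$ sum to one. This contradicts $|\operatorname{Im}f|<1/2$. ∎

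**Theorem 1.** *(Optimality of the union bound for BP)* Let $n=3N$ and $p=Nq$, where $N\ge1$ is an integer and $q\ge64$ is a power of two. For every learner with $\hat\Omega\in\mathcal A$, there is a distribution on $2N$-sparse unit vectors for which
$$\mathbb E\Delta\ge2^{-25}\min\Bigg\{1,\sqrt{\frac{n\log(3p/n)}{3m}}\Bigg\}.$$

*Proof.* Let $\nu$ be the uniform distribution on the pairs $(t,u)\in\mathbb Z_q^2$ with $t\ne0$, and let $h=q/64$. Let $g$ equal $1$ on $\{1,\dots,h\}$, equal $-1$ on $q/2+\{1,\dots,h\}$, and vanish elsewhere. Define
$$\psi_c(t,u)=\mathbf 1\{h<t\le2h\}\,g(u-ct),\qquad\beta_c(S)=\mathbb E_\nu\big[\psi_c(t,u)\,\ell(S,w_{t,u})\big].$$
We have $\mathbb E_\nu\psi_c=0$ and $\mathbb E_\nu\psi_c^2\le2^{-10}$. Parts 1–3 of Lemma 4 give
$$\beta_c(c+S_0)\le-\frac{h^2}{4q(q-1)}\le-2^{-14}.\tag{4}$$

We next show that no single $S$ does this well for many $c$. Since $g(u+q/2)=-g(u)$, we can write $g(u)=\sum_{r\text{ odd}}g_r\zeta^{ru}$, with $\sum_r|g_r|^2=2h/q$. Setting $F(t,r)=\sum_u\ell(S,w_{t,u})\zeta^{ru}$, we obtain
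$$q(q-1)\beta_c(S)=\sum_{r\text{ odd}}g_r\sum_{h<t\le2h}F(t,r)\zeta^{-rct}.$$
For each odd $r$, the residues $rt$ are distinct and nonzero. The right-hand side therefore sums to zero over $c$. By the Cauchy–Schwarz inequality and Parseval's identity, its squares sum to at most $(2h/q)\,q\sum_{t,r}|F(t,r)|^2\le2h^2q^2$. Hence, for every $S$,
$$\sum_c\beta_c(S)=0,\qquad\sum_c\beta_c(S)^2\le2^{-10}.\tag{5}$$

We now define the distribution. Let $\rho=2^{-10}$ and $\gamma=\min\{1,\sqrt{N\log q/m}\}$, and draw $c_0,\dots,c_{N-1}$ independently and uniformly from $\mathbb Z_q$. To generate a signal, choose $j$ uniformly. With probability $1-\rho$, output $E_jw_\circ$. Otherwise, draw $(t,u)$ from $(1+\gamma\psi_{c_j})\nu$ and output $E_jw_{t,u}$. By Lemma 1,
$$\mathbb E_x\ell(\Omega,x)=\frac1N\sum_j\big[R(\Omega_j)+\rho\gamma\beta_{c_j}(\Omega_j)\big],$$
where $R(S)=(1-\rho)\ell(S,w_\circ)+\rho\,\mathbb E_\nu\ell(S,w_{t,u})$.

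By Lemma 4, all progressions have the same value $R(S)=R_0\le\rho$. Moreover, every $S$ satisfies
$$R(S)+\rho(|S|-3)\ge R_0.$$
This is immediate for progressions and for $|S|\ge4$. For the remaining sets, the left-hand side is at least $(1-\rho)2^{-7}-3\rho\ge\rho$. Since $\sum_j(|\hat\Omega_j|-3)\le0$, comparing with the set given by $\Omega_j=c_j+S_0$ and using (4) yields
$$\Delta\ge\rho\gamma\Big(2^{-14}+\frac1N\sum_j\beta_{c_j}(\hat\Omega_j)\Big).\tag{6}$$

It remains to bound the mean of each summand. Fix $j$, condition on the other parameters, and reveal to the learner all random choices made in generating each training signal. Let $\mathbb Q$ be the law of these data with $\psi_{c_j}$ replaced by zero in class $j$, and let $\Lambda_c$ be the likelihood ratio with respect to $\mathbb Q$ when $c_j=c$. Then
$$\mathbb E_{\mathbb Q}(\Lambda_c-1)^2\le\big(1+2^{-20}\gamma^2/N\big)^m-1\le q^{2^{-20}}-1\le2^{-20}q,$$
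where the last step uses concavity. By both parts of (5),
$$\big|\mathbb E\beta_{c_j}(\hat\Omega_j)\big|=\Big|\frac1q\sum_c\mathbb E_{\mathbb Q}\big[(\Lambda_c-1)\beta_c(\hat\Omega_j)\big]\Big|\le\sqrt{2^{-20}q}\,\sqrt{2^{-10}/q}=2^{-15}.$$
Thus (6) gives $\mathbb E\Delta\ge2^{-25}\gamma$ on average over the parameters, and hence for some fixed choice of them. ∎

**Remark 1.** The logarithm is caused by the decoder. For the linear decoder, sorting has excess error at most $\sqrt{2n}\|\hat\mu-\mu\|_2$, where $\hat\mu$ and $\mu$ are the empirical and true means of $(|\tilde x(\xi)|^2)_\xi$. The standard variance bound $\mathbb E\|\hat\mu-\mu\|_2^2\le1/m$ gives the rate $\sqrt{2n/m}$, independently of $p$. For BP, even $n=3$ requires an unbounded number of training signals as $p$ grows.

### B. Extra Measurements and Arbitrary Decoders

We now allow more measurements and any decoder. On approximately sparse signals, a shortage of training data then still causes failure, with probability that can be close to one.

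**Theorem 2.** *(Lower bound for all decoders)* Let $p$ be a power of two, $n\ge2$, $0<\eta\le1/10$ and $\lambda\ge8$, and suppose that
$$1\le\alpha\le\frac{\log(p/n)}{8\lambda\log(2\pi/\eta)}.\tag{7}$$
For every $\alpha$-learner, there is a distribution in $\mathcal P(p,n,\eta)$ for which
$$\Pr\big[\|\hat x-x\|_2>\tfrac12\big]\ge\Big(1-\frac4\lambda\Big)\min\Big\{1,\frac{n\log(p/n)}{8\lambda m\log(4\lambda^2\alpha)}\Big\}.$$

*Proof.* Let $N$ be the power of two in $(n/4,n/2]$, and let $q=p/N$. Set
$$K=4\lambda\alpha,\qquad\rho=\frac1{\lambda K},\qquad M=\frac{\log q}{2\log(1/\rho)},\qquad\mu=\min\Big\{1,\frac{NM}{\lambda m}\Big\}.$$
Then $\rho^M=q^{-1/2}$, and (7) gives $(2\pi/\eta)^K\le\sqrt q$.

Draw independent uniform odd residues $c_0,\dots,c_{N-1}\in\mathbb Z_q$. With probability $1-\mu$, a signal equals $E_0\delta_0$. Otherwise it is *difficult*, and equals $E_Jy_{t,\theta}$, with $J$ and $t$ uniform and $\theta$ generated as follows. Form a set $C$ containing $0$ and $c_J$, and containing each other odd residue independently with probability $\rho$. Put $\theta_\omega=0$ on $C$, and draw the other entries independently and uniformly from $\Theta$.

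By Lemma 2, the set given by $\Omega_j=\{0,c_j\}$ is $\eta$-accurate for all of these signals. It has $2N\le n$ elements, so the distribution belongs to $\mathcal P(p,n,\eta)$.

Reveal to the learner which training signals are difficult, along with their values of $(J,t,C,\theta)$. Let $m_j$ count those with $J=j$, and let $V_j$ be the set of odd residues lying in all of their sets $C$. Every element of $V_j$ has the same likelihood, so the posterior of $c_j$ is uniform on $V_j$. Given $m_j$, the variable $|V_j|-1$ is binomial with parameters $q/2-1$ and $\rho^{m_j}$. The standard bound $\mathbb E[1/(1+\mathrm{Bin}(k,r))]\le1/((k+1)r)$ gives
$$\mathbb E\big[\,|V_j|^{-1}\,\big|\,m_j\big]\le\frac2{q\rho^{m_j}}.\tag{8}$$

Condition on the test signal being difficult, and let $J,C$ now refer to it. The following cases cover the event $\|\hat x-x\|_2\le1/2$.

1. We have $|\hat\Omega_J|>K$ or $m_J>M$. By Markov's inequality, this has probability at most $\alpha n/(NK)+\mu m/(NM)\le2/\lambda$.
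2. Case 1 fails and $c_J\in\hat\Omega_J$. By (8), this has probability at most $2K/\sqrt q$.
3. Case 1 fails and $\hat\Omega_J$ meets $C\setminus\{0,c_J\}$. This has probability at most $K\rho=1/\lambda$.
4. None of the above holds, and the error is at most $1/2$.

The first three cases do not depend on $t$ or on the phase errors outside $C$. When none holds, the measurement at $\omega=0$ is constant and those outside class $J$ vanish. At most $K$ others remain, and they have independent errors. Lemma 3 therefore bounds the probability of case 4 by $1/\sqrt q$.

Since $\sqrt q\ge62^K\ge\lambda(2K+1)$, the total is at most $4/\lambda$. The failure probability is thus at least $(1-4/\lambda)\mu$ for some choice of the $c_j$. Substituting $N>n/4$ and $q\ge p/n$ completes the proof. ∎

The dependence on $\alpha$ is attained by measuring several index sets that fit the training data, and using further random frequencies to choose among their reconstructions.

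**Theorem 3.** *(Matching upper bound)* For all $1\le n\le p$, $\eta>0$ and $\alpha\ge1$, there is an $\alpha$-learner, not necessarily efficient, such that every distribution in $\mathcal P(p,n,\eta)$ satisfies
$$\Pr\big[\|\hat x-x\|_2>5\eta\big]\le\frac{42\,n\log(ep/n)}{m\log2\alpha}.$$

*Proof.* Let $L=\log|\mathcal A|$, and let $\mathcal V_k$ consist of the sets in $\mathcal A$ that are $\eta$-accurate for $x_1,\dots,x_k$. These families are almost surely nonempty. Draw $I$ uniformly from $\{0,\dots,m-1\}$, and let $r$ be the fraction of $\mathcal V_I$ that is $\eta$-accurate for $x$. Since the signals are independent and identically distributed,
$$\mathbb E(1-r)\le\mathbb E\log\frac1r=\frac1m\sum_{k=0}^{m-1}\mathbb E\log\frac{|\mathcal V_k|}{|\mathcal V_{k+1}|}\le\frac Lm.\tag{9}$$
If $\alpha<1040$, then $\log2\alpha<8$, and BP with a uniform member of $\mathcal V_I$ proves the claim.

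Otherwise, let $K=\lfloor(\alpha/65)^{1/4}\rfloor\ge2$ and $H=64nK^4$. Measure the union of $K$ independent uniform members of $\mathcal V_I$ and $H$ independent uniform frequencies $\xi_1,\dots,\xi_H$. This uses at most $65nK^4\le\alpha n$ frequencies.

For each of the $K$ sets, compute a BP solution $z_a$ of smallest support. It has at most $2n$ nonzero entries. Indeed, a larger support would make the columns of $P_\Omega\Psi$ on it, multiplied by the phases of $z_a$, dependent over $\mathbb R$. Changing the moduli along this dependence preserves feasibility and, by optimality, the $\ell_1$-norm, until an entry vanishes.

Define
$$\langle f,u\rangle_H=\frac pH\sum_{k=1}^H\tilde f(\xi_k)\overline{\tilde u(\xi_k)},\qquad u_{ab}=\frac{z_b-z_a}{\|z_b-z_a\|_2}\quad(z_b\ne z_a).$$
The decoder returns a candidate minimizing $\sigma_a=\max_b|\langle x-z_a,u_{ab}\rangle_H|$, where an empty maximum is zero. These scores are computable from the measurements.

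Each $u_{ab}$ is $4n$-sparse, so $\|\tilde u_{ab}\|_\infty^2\le4n/p$. Thus $\langle f,u_{ab}\rangle_H$ has mean $\langle f,u_{ab}\rangle$ and variance at most $4n\|f\|_2^2/H$. Condition on $x$ and the $K$ sets. By Chebyshev's inequality and a union bound, with probability at least $1-K^{-2}$,
$$\big|\langle x-z_a,u_{ab}\rangle_H-\langle x-z_a,u_{ab}\rangle\big|\le\tfrac14\|x-z_a\|_2\quad\text{for all }a,b.\tag{10}$$
Suppose that (10) holds and that $\|x-z_b\|_2\le\eta$. Then $\sigma_b\le5\eta/4$, while every $z_a\ne z_b$ has
$$\sigma_a\ge\|z_b-z_a\|_2-\eta-\tfrac14\|x-z_a\|_2\ge\tfrac34\|x-z_a\|_2-2\eta.$$
The returned candidate therefore has error at most $13\eta/3$.

Failure thus requires either that none of the $K$ sets is accurate, or that some set is inaccurate and (10) fails. Its probability is at most $\mathbb E(1-r)^K+K^{-1}\mathbb E(1-r)$. We also have
$$(1-r)^K\le\frac{2\log(1/r)}{\log K}.$$
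This is trivial for $r\le K^{-1/2}$. For larger $r$, it follows from $1-r\le\log(1/r)$ and $(1-r)^{K-1}\le1/(Kr)\le1/\log K$. By (9), the failure probability is at most $3L/(m\log K)$. Finally, $2\alpha<130(K+1)^4\le K^{14}$. ∎

Taking $\lambda=8$, we conclude that under the assumptions of Theorem 2,
$$\inf_{\alpha\text{-learners}}\ \sup_{\mathbb P\in\mathcal P(p,n,\eta)}\Pr\big[\|\hat x-x\|_2>\tfrac12\big]\asymp\min\Big\{1,\frac{n\log(p/n)}{m\log2\alpha}\Big\},$$
with universal implied constants. Letting $\lambda$ grow slowly shows more. For fixed $\eta$, this minimax probability tends to one whenever $\alpha=o(\log(p/n))$ and $m=o(n\log(p/n)/\log2\alpha)$.

## IV. Computational Hardness

The learner of Theorem 3 searches over all of $\mathcal A$. We now rule out efficient learners, even when decoding is free. Let $\operatorname{succ}(\Omega)$ be the largest probability with which any decoder, knowing $\mathbb P$, achieves error at most $1/2$ from $P_\Omega\Psi x$.

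A *Label Cover* instance consists of a simple bipartite graph with sides $U,V$ and a map $\pi_e:\{0,\dots,A-1\}\to\{0,\dots,A-1\}$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. We use the following consequence of parallel repetition [16] applied to 3SAT-5 [17]. For every $\sigma>0$, there are constants $A$ and $d_1,d_2\ge2$ such that, on graphs with left degree $d_1$ and right degree $d_2$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\sigma$ of the edges.

We may assume that the graph is $d$-regular, with $d=d_1d_2$. To arrange this, replace each left vertex by $d_1$ copies and each right vertex by $d_2$ copies, and join all copies of adjacent vertices. Selecting one random copy of each vertex shows that the optimum is unchanged.

**Theorem 4.** *(No efficient learner)* Fix $\alpha\ge1$, $0<\eta\le1/10$ and $0<\epsilon<1$. Suppose that a randomized algorithm, given arbitrary $p,n$ and samples from any $\mathbb P\in\mathcal P(p,n,\eta)$, runs in time polynomial in $p$ and returns $\hat\Omega$ with $|\hat\Omega|\le\alpha n$ and $\mathbb E\operatorname{succ}(\hat\Omega)\ge\epsilon$. Then $\mathrm{NP}=\mathrm{RP}$.

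*Proof.* By decreasing $\eta$, we may assume that $\eta/2\pi$ is rational. Let $K=12\alpha/\epsilon$ and $\sigma=\epsilon/(8K^2)$, and take a $d$-regular instance with $|U|=|V|=k$. By taking disjoint copies, assume that $k\ge4(2\pi/\eta)^K/\epsilon$ and that $(k,2k]$ contains distinct primes $N_1,\dots,N_d$. Let $q_0$ be the least power of two that is at least $2A$, and set
$$p=q_0N_1\cdots N_d,\qquad n=3k.$$
Then $p$ is polynomial in $k$. We identify each frequency with its residues modulo $q_0,N_1,\dots,N_d$.

Split the edges into $d$ perfect matchings, and number the edges of each from $0$ to $k-1$. Let $h_l(v)$ be the number of the edge at $v$ in matching $l$. For $u\in U$, $v\in V$ and a label $a$, define the distinct *label frequencies*
$$\xi(u,a)=\big(2a,h_1(u),\dots,h_d(u)\big),\qquad\xi(v,a)=\big(2a+1,h_1(v),\dots,h_d(v)\big).$$
If $e$ has number $j$ in matching $l$, let $B_e$ be the class of frequencies congruent to $j$ modulo $N_l$. It contains the label frequencies of the two endpoints of $e$, and no other label frequencies.

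To generate a signal, choose $e=(u,v)$ uniformly and use Section II with $N=N_l$ and $q=p/N_l$. Output $E_jy_{t,\theta}$ with $t$ uniform. The phase errors are independent and uniform on $\Theta$, except that the error at each $\xi(u,a)$ is copied from the one at $\xi(v,\pi_e(a))$. Samples can be generated in polynomial time to any polynomial number of bits of accuracy.

Suppose that a labeling satisfies every edge. Let $\Omega^*$ contain its $2k$ label frequencies, together with the frequencies
$$\big(0,\min\{k+s,N_1-1\},\dots,\min\{k+s,N_d-1\}\big),\qquad0\le s<k.$$
The latter lie in no $B_e$, and they ensure that $\Omega^*$ meets every class modulo every $N_l$. Each $B_e$ contains exactly two elements of $\Omega^*$, and their phase errors are equal. Their difference is odd, and it is nonzero modulo each $N_{l'}$ with $l'\ne l$ because the graph is simple. Lemma 2 therefore applies, so $\mathbb P\in\mathcal P(p,n,\eta)$.

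Next, consider any instance and any $\Omega$ with $|\Omega|\le\alpha n$. Call $e$ *light* if $|\Omega\cap B_e|\le K$. Each frequency lies in at most $d$ of the $dk$ classes $B_e$, so all but a fraction $3\alpha/K=\epsilon/4$ of the edges are light. Call a light edge $e=(u,v)$ *served* if $\Omega$ contains both $\xi(u,a)$ and $\xi(v,\pi_e(a))$ for some $a$. Let $\mu(\Omega)$ be the fraction of all edges that are served.

For a light edge that is not served, two sampled frequencies share a phase variable only if both are label frequencies of $u$. Their indices in $\mathbb Z_q$ then differ by a multiple of $q/q_0$, so the ratio of their measurements depends only on $t\bmod q_0$. All measurements are thus determined by this residue and by at most $K$ measurements with independent errors. Applying Lemma 3 to each of the $q_0$ possible guesses for the residue bounds the success probability by $q_0(2\pi/\eta)^K/q$. This is at most $\epsilon/4$, since $q/q_0>k$. Hence
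$$\operatorname{succ}(\Omega)\le\epsilon/2+\mu(\Omega).\tag{11}$$

Now give each vertex a uniform label among those whose frequencies lie in $\Omega$, or an arbitrary label if there are none. Each served edge is satisfied with probability at least $K^{-2}$. On an instance with optimum at most $\sigma$, we therefore always have $\mu(\Omega)\le K^2\sigma=\epsilon/8$.

Run the algorithm for its allotted time, and accept if it returns a set of size at most $\alpha n$ with $\mu(\hat\Omega)\ge\epsilon/4$. An instance with optimum at most $\sigma$ is never accepted. On a satisfiable instance, (11) gives $\mathbb E\mu(\hat\Omega)\ge\epsilon/2$, so we accept with probability at least $\epsilon/4$. Constantly many repetitions give an RP algorithm. ∎

The same obstacle applies to optimization on the training data. Suppose that a polynomial-time method is given signals for which one set in $\mathcal A$ is $\eta$-accurate, and always finds at most $\alpha n$ frequencies on which BP has error at most $1/2$ for a fraction $2\epsilon$ of them. With $m=O(p/\epsilon^2)$, Hoeffding's inequality and a union bound over all $2^p$ sets turn it into an algorithm as in Theorem 4. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time implementation of the methods in [3]–[5] has such a guarantee.

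## V. Conclusion and Discussion

In the regimes covered by our theorems, the $n\log(p/n)$ training signals of [1] are necessary for competing with the best index set for BP. Extra measurements save only a factor of order $\log2\alpha$, whichever decoder is used. For general lengths, finding even a marginally useful index set is intractable unless $\mathrm{NP}=\mathrm{RP}$.

These are worst-case results, and they do not conflict with the good performance reported on imaging data. They show that a theory explaining that performance must assume more than sparsity and the existence of a good index set. The constants are not optimized, and (7) requires $p/n$ to be very large. The benchmark index sets also rely on noiseless measurements. We leave open the corresponding questions with measurement noise or wavelet sparsity, and whether Theorem 4 holds when $p$ is restricted to powers of two.
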